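# Minimax Rates for the Slope of Gaussian MIDAS Regressions with Uncertain Measurement Error Variances

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kaur, Singh, Jain and Soni (2026) estimate an autoregressive Mixed Data Sampling (MIDAS) regression with errors in both variables at the rate $T^{-1/2}$, given the two error variances. This paper studies how well the slope can be estimated when these variances are unknown or only approximately known. The model is stationary and Gaussian, with bounded parameters, fixed lag lengths and decreasing weights such as the one-parameter Beta weights. The latent regressor may be serially uncorrelated.

Let $p$ be the autoregressive order and $q$ the number of earlier lag windows that overlap the current one. With both variances unknown, a uniformly consistent estimator exists if and only if $q>p$, and the minimax rate is $T^{-1/4}$ if and only if $q>2p$. For $p<q\le 2p$ the rate is never slower than $T^{-1/5}$. In that range it equals $T^{-1/5}$ when $q$ is even or $q=p+1$, and $T^{-p/(4p+2)}$ when $q=2p-1$. If only the high frequency variance is unknown, the rate is $T^{-1/6}$ for $1\le q\le p$ and $T^{-1/4}$ for $q>p$. This settles all $p\le4$. For larger $p$, a gap remains at some odd values of $q$.

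**Keywords-** MIDAS regression, Measurement error, Minimax lower bound, Weak identification, Minimum distance estimator.

## 1. INTRODUCTION

Quarterly or monthly outcomes are often regressed on many lags of a weekly or daily variable. Some common regressors, such as asset returns and policy surprises, have little serial correlation and only a small effect on the outcome. They are also noisy proxies for the quantity of interest. The noise shrinks the fitted effect, and to undo the shrinkage its variance must be either supplied or learned from the data.

MIDAS regressions (Ghysels et al., 2004, 2007) write the lag coefficients as a slope times a parametric weight function. Ghysels and Qian (2019) estimate them by profiling. Kaur et al. (2026) added white measurement error (ME) to both variables of the autoregressive distributed lag (ADL) version. They showed that the profile estimator becomes inconsistent, and repaired it with the corrected score of Nakamura (1990). Their estimator converges at the rate $T^{-1/2}$, but it takes the two error variances as inputs, to be borrowed from earlier studies. The natural improvement would be to do without these inputs, or to tolerate errors in them.

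There is reason to hope for this. A static Gaussian model with unknown error variances is not identified (Reiersøl, 1950), but dynamics often restore identification (Maravall and Aigner, 1976; Anderson and Deistler, 1984; Komunjer and Ng, 2014). These results do not give the accuracy attainable over a parameter set. Andrews and Cheng (2012) describe standard estimators near points where identification fails, rather than bounding all estimators. The minimax bounds of Belloni et al. (2017) for noisy regressors, and of Dalle and De Castro (2021) for noisy autoregressions, have the usual square-root dependence on sample size.

The closest analogue is in finite mixtures, where an unknown variance changes the minimax exponent (Heinrich and Kahn, 2018; Wu and Yang, 2020). We follow the general strategy of that work, matching moments for lower bounds and using minimum distance for upper bounds. We are not aware of published minimax rates for the slope of an ADL or MIDAS model with unknown error variances.

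In this paper, such rates are obtained under the Assumptions of Section 2. They depend on the autoregressive order $p$ and on the *overlap* $q=\lfloor (J-1)/m\rfloor$, where $J$ is the number of high frequency lags and $m$ is the frequency ratio. In Table 1, $\sigma_u^2$ and $\sigma_v^2$ are the low and high frequency error variances.

| | $q=0$ | $1\le q\le p$ | $p<q\le 2p$ | $q>2p$ |
|---|---|---|---|---|
| $\sigma_v^2$ known | $T^{-1/2}$ | $T^{-1/2}$ | $T^{-1/2}$ | $T^{-1/2}$ |
| only $\sigma_u^2$ known | $1$ | $T^{-1/6}$ | $T^{-1/4}$ | $T^{-1/4}$ |
| neither known | $1$ | $1$ | $T^{-1/5}$ (†) | $T^{-1/4}$ |

*Table 1: Order of the minimax absolute error for the slope, when the latent regressor may be serially uncorrelated. (†) An upper bound throughout this range. It is attained for even $q$ and for $q=p+1$, but not for $q=2p-1\ge5$.*

The hard cases have a small slope and a nearly white regressor. The cross-covariances then reveal only the product of the slope and the latent variance. The slope itself is seen through the $q$ autocovariances that overlapping windows induce in the outcome. The autoregression and the low frequency error can imitate these autocovariances, and the rate is decided by how closely they can do so. This turns out to be a question about gaps in the square of a polynomial. The bounds also track the accuracy of outside information on the variances and the serial correlation of the regressor.

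Section 2 gives the model. Lower bounds are constructed in Section 3, and an estimator is analysed in Section 4. Section 5 evaluates the rates for particular designs, and Section 6 concludes. Auxiliary facts are proved in the Appendix.

## 2. ADL-MIDAS ME MODEL

Let the regressor $\xi_i$ be sampled $m$ times per period of the outcome $\mathcal Z_t$, so that $i=mt$ corresponds to date $t$. Writing $J$ for $j^{max}$, the model of Kaur et al. (2026) is

$$\mathcal Z_{t+1}=a+\sum_{j=1}^p\rho_j\mathcal Z_{t+1-j}+b\sum_{k=0}^{J-1}c_k(\theta)\,\xi_{mt-k}+\epsilon_{t+1},\tag{2.1}$$

$$y_t=\mathcal Z_t+u_t,\qquad x_i=\xi_i+v_i.\tag{2.2}$$

The data are $y_1,\dots,y_T$ and $x_1,\dots,x_{mT}$, and the target is the slope $b$. Put $A(z)=1-\sum_j\rho_jz^j$ and $C(z)=\sum_kc_k(\theta)z^k$. Fix $m,J,p\ge1$, a constant $K\ge2$, and reference values $\bar\sigma_u^2,\bar\sigma_v^2>0$. The norm $\|\cdot\|$ is the largest absolute entry of a vector, or coefficient of a polynomial.

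**Assumptions:**

(i) *The sequences $\xi,\epsilon,u,v$ are independent and Gaussian. The last three are iid with mean zero and variances $\sigma_\epsilon^2,\sigma_u^2,\sigma_v^2$. The sequence $\xi$ is stationary with an unknown spectral density $f$, scaled so that its average is $\operatorname{Var}\xi_i$. The outcome is the stationary solution of (2.1).*

(ii) *$|a|,|b|,|\mathbb E\xi_i|\le K$, both $f$ and $\sigma_\epsilon^2$ lie in $[1/K,K]$, and $A$ has no zero in $|z|<1+1/K$.*

(iii) *The known function $c(\theta)$ is continuous on a compact set. The weights sum to one and satisfy $c_0>\dots>c_{J-1}>0$. Any two weight vectors satisfy*
$$\|c-\tilde c\|\le K\max_{k<\min(m,J)}|c_k/c_0-\tilde c_k/\tilde c_0|.$$

(iv) *$|\sigma_u^2-\bar\sigma_u^2|\le\eta_u$ and $|\sigma_v^2-\bar\sigma_v^2|\le\eta_v$, for given $\eta_u\in[0,\bar\sigma_u^2]$ and $\eta_v\in[0,\bar\sigma_v^2]$.*

(v) *$|\operatorname{Cov}(\xi_i,\xi_{i-1})|\ge\chi$, where $\chi\in[0,1/8]$.*

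Assumption (iii) holds if decreasing positive weights are known. For $m,J\ge2$ and large $K$, it also holds for the Beta weights $c_k\propto(1-k/J)^{\theta-1}$ used by Kaur et al. (2026), with $\theta$ in a compact subinterval of $(1,\infty)$. This is because $c_1/c_0$ has a nonvanishing derivative in $\theta$.

A variance is called *known* if its tolerance in (iv) is zero, and *unknown* if the tolerance is a fixed positive number. Assumption (v) is empty for $\chi=0$, which is the case shown in Table 1.

Let $\gamma$ collect all the parameters, including $f$, and let $\mathcal G$ be the set allowed by the Assumptions. The minimax risk is

$$\mathcal R_T=\inf_{\hat b}\ \sup_{\gamma\in\mathcal G}\ \mathbb E_\gamma|\hat b-b|.$$

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $m,J,p,K,\bar\sigma_u^2,\bar\sigma_v^2$ and the weight family. They do not depend on $T,\eta_u,\eta_v$ or $\chi$. Throughout, $T$ exceeds a constant of the same kind. The rates are expressed through

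$$\varphi(\alpha)=\big(\eta_v^{\alpha}\,T^{-1/2}\big)^{1/(1+\alpha)},\qquad B_T(r)=T^{-1/2}+\min\{r,\ T^{-1/2}/\chi\},$$

with $1/0=\infty$. In particular,

$$\varphi(1)=\eta_v^{1/2}T^{-1/4},\qquad\varphi(3/2)=\eta_v^{3/5}T^{-1/5},\qquad\varphi(2)=\eta_v^{2/3}T^{-1/6}.$$

### Second Moments

For a function $F$ of $z=e^{\mathrm i\omega}$, let $\langle F\rangle_h$ be its Fourier coefficient at $z^h$. Define $F^\downarrow$ by $\langle F^\downarrow\rangle_h=\langle F\rangle_{mh}$. This averages $F$ over the $m$-th roots of $z$, so it does not increase $\sup|F|$. Put

$$P=|A|^2,\qquad R=(|C|^2)^\downarrow.$$

The generating functions of $\operatorname{Cov}(x_i,x_{i-h})$, $\operatorname{Cov}(y_{t+1},x_{mt-h})$ and $\operatorname{Cov}(y_t,y_{t-h})$ are

$$f_x=f+\sigma_v^2,\qquad f_{yx}=\frac{b\,C(z)f}{A(z^m)},\qquad f_y=\sigma_u^2+\frac{\sigma_\epsilon^2+b^2(|C|^2f)^\downarrow}{P}.\tag{2.3}$$

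We regard $P$ and $R$ as polynomials in $X=\cos\omega$. For a polynomial $F$ in $X$, $F_j$ is the coefficient of $X^j$ and $[F]_{>p}$ is the part of degree above $p$. The notations $[F]_{\le p}$ and $[F]_{\ge q}$ are analogous. All degrees below are bounded, so coefficient norms are equivalent to the supremum and $L^2$ norms on the circle.

The degree of $P$ is at most $p$. Since $\langle R\rangle_h=\sum_kc_kc_{k+mh}$, the degree of $R$ is exactly $q$, and $R_q$ is positive and bounded away from zero. By Assumption (ii), Appendix (iv) and compactness, $P\asymp1$ and $|C|\asymp1$ on the circle.

## 3. EFFECT OF UNCERTAIN VARIANCES ON THE SLOPE

In this section, pairs of models with different slopes and almost the same distribution are constructed.

### Reduction to Two Models

Suppose that $\gamma,\tilde\gamma\in\mathcal G$ have zero means and the same $f_x$. By Appendix (ii) and (iii),

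$$\sup|f_{yx}-\tilde f_{yx}|+\sup|f_y-\tilde f_y|\lesssim T^{-1/2}\quad\Longrightarrow\quad\mathcal R_T\gtrsim|b-\tilde b|.\tag{3.1}$$

Fix $\theta$, and take $a=\mathbb E\xi_i=0$ and $f=1+2\chi\cos\omega$. Comparing the slopes $0$ and $T^{-1/2}$, with everything else equal, gives $\mathcal R_T\gtrsim T^{-1/2}$. This already implies all the bounds of this section when $\eta_v<T^{-1/2}$. So let $\eta_v\ge T^{-1/2}$, and put $\eta=\eta_v/(4\max\{1,\bar\sigma_v^2\})\le1/4$.

For small $\beta>0$, the two models are given

$$b=\beta,\quad\sigma_v^2=\bar\sigma_v^2,\quad\sigma_u^2=\bar\sigma_u^2;$$

$$\tilde b=\frac{\beta}{1-\eta},\quad\tilde f=f-\eta,\quad\tilde\sigma_v^2=\bar\sigma_v^2+\eta,\quad\tilde\sigma_u^2=\bar\sigma_u^2+\mu.$$

The autoregressive coefficients, the equation error variances and $\mu\in[-\eta_u,\eta_u]$ remain to be chosen. We have $f_x=\tilde f_x$ and $\tilde b-b\ge\eta\beta$. With $s=\beta^2\eta/(1-\eta)$,

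$$\tilde b\tilde f-bf=\frac{\beta\eta(f-1)}{1-\eta}=O(\beta\eta\chi),\qquad\tilde b^2\tilde f-b^2f=s+O(\beta\eta\chi).$$

By (2.3), the left side of (3.1) is therefore $O(\beta\|\rho-\tilde\rho\|+\sup|\Lambda|+\beta\eta\chi)$, where

$$\Lambda=\mu+\frac{\tilde\sigma_\epsilon^2}{\tilde P}-\frac{\sigma_\epsilon^2}{P}+\frac{sR}{P}.\tag{3.2}$$

Suppose that, for every $\beta\in(0,\beta^*]$, the remaining parameters can be chosen within $\mathcal G$ so that

$$\beta\|\rho-\tilde\rho\|+\sup|\Lambda|\lesssim T^{-1/2}.\tag{3.3}$$

Taking $\beta=\min\{\beta^*,T^{-1/2}/(\eta\chi)\}$ in (3.1) then gives

$$\mathcal R_T\gtrsim B_T(\eta_v\beta^*).\tag{3.4}$$

By Appendix (v), every polynomial $Q$ of degree at most $p$ near $1$ equals $P/\sigma_\epsilon^2$ for some $(\rho,\sigma_\epsilon^2)$ near $(0,1)$. We call these *the parameters of $Q$*. They are Lipschitz functions of $Q$. Below, $\beta_0$ is a sufficiently small constant.

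### Exact Imitation

If $q=0$, then $R$ is constant. The choice $\rho=\tilde\rho=0$, $\mu=0$, $\sigma_\epsilon^2=1$ and $\tilde\sigma_\epsilon^2=1-sR$ gives $\Lambda=0$. Hence (3.4) holds with $\beta^*=\beta_0$.

If $1\le q\le p$, fix a small $k>0$ and let $(\rho,\sigma_\epsilon^2)$ be the parameters of $1+kR$. Take

$$\tilde\rho=\rho,\qquad\tilde\sigma_\epsilon^2=\sigma_\epsilon^2+s/k,\qquad\mu=-s/(k\sigma_\epsilon^2).$$

Again $\Lambda=0$. Since $|\mu|\asymp\eta_v\beta^2$, (3.4) holds with $\beta^*=\beta_0\min\{1,\eta_u/\eta_v\}^{1/2}$.

For $\chi=0$, these two pairs are failures of identification of the classical kind. The remaining bounds come from approximate imitation.

### Approximate Imitation

For a real number $\lambda$ and a polynomial $g$ with $\deg g\le p$ and $g_0=0$, define

$$E=[(1+g)(\lambda g+R)]_{>p}=[\lambda g^2+(1+g)R]_{>p}.\tag{3.5}$$

Both the lower and the upper bounds lead to the system

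$$\|E\|\lesssim\kappa,\qquad\beta\,(1+\|\lambda g\|)\lesssim\kappa.\tag{3.6}$$

Call $\alpha\in[1,2]$ *feasible* if, for all small $\beta$, (3.6) has a solution with $\kappa=\beta^{\alpha-1}$ and $\beta|\lambda|\lesssim1$, such that $g\to0$ as $\beta\to0$.

Given such a solution, let $(\rho,\sigma_\epsilon^2)$ be the parameters of $Q=1+g$. Put

$$s_0=\frac{s}{\sigma_\epsilon^2},\qquad\mu=\lambda s_0,\qquad D=\frac{s_0}{1-\mu}\,[Q(\lambda g+R)]_{\le p}.$$

Then $|\mu|\lesssim\eta\beta$ and $\|D\|\lesssim\eta\beta\kappa$. Let $(\tilde\rho,\sigma_*^2)$ be the parameters of $Q+D$, and set $\tilde\sigma_\epsilon^2=(1-\mu)\sigma_*^2$. For $\beta\le\beta_0$, both models lie in $\mathcal G$, provided that $\lambda=0$ or $\eta_u\ge\eta_v$. Moreover $\|\rho-\tilde\rho\|\lesssim\|D\|$, and

$$\begin{aligned}\Lambda&=\mu+\frac{1-\mu}{Q+D}-\frac1Q+\frac{s_0R}{Q}\\&=\frac{s_0Q(\lambda g+R)-(1-\mu)D}{Q^2}+O(\|D\|^2)=\frac{s_0E}{Q^2}+O(\|D\|^2).\end{aligned}$$

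The left side of (3.3) is thus $O(\eta\beta^2\kappa)=O(\eta\beta^{1+\alpha})$. So (3.4) applies with $\beta^*=\beta_0(T^{-1/2}/\eta_v)^{1/(1+\alpha)}$, and

$$\mathcal R_T\gtrsim B_T(\varphi(\alpha)).\tag{3.7}$$

The choice $g=0$, $\lambda=0$ shows that $\alpha=1$ is always feasible. When $q\le p$ it gives $E=0$, so that $\alpha=2$ is feasible. Two further constructions are used for $p<q\le2p$.

**Construction from a divisor.** Suppose that

$$q\text{ has a divisor }d\text{ with }q-p\le d<q.\tag{3.8}$$

In the range $p<q\le2p$, this holds for even $q$, with $d=q/2$, and for $q=p+1$, with $d=1$.

Let $\ell=q/d\ge2$. Choose a polynomial $V$ of degree $d$, with $V_0=0$, such that $V^\ell$ and $R$ share their top $d$ coefficients. This is possible because $V_d=R_q^{1/\ell}$, after which $V_{d-1},\dots,V_1$ are found successively from linear equations. Up to its constant term, $V$ is an approximate root in the sense of Abhyankar and Moh (1973). The polynomial $R^*=R-V^\ell-R_0$ has no constant term and has degree at most $q-d\le p$.

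Let $\pi_j=\binom{1/2}{j}$, which is never zero, and let $G(Y)=\sum_{j=1}^{\ell-1}\pi_jY^{\ell-j}$. As $Y\to\infty$,

$$Y^\ell(1+1/Y)^{1/2}=Y^\ell+G(Y)+\pi_\ell+O(1/Y).$$

Squaring gives the polynomial identity

$$G^2+2Y^\ell G+2\pi_\ell Y^\ell=Y^{2\ell-1}+(\text{terms of degree}\le\ell-1).\tag{3.9}$$

Put

$$\tau=\beta^{1/(2\ell-2)},\qquad\lambda=\frac{\pi_\ell}{2\tau^\ell},\qquad g^*=\frac{G(\tau V)}{\pi_\ell},\qquad g=g^*-\frac{R^*}{2\lambda}.$$

Then $\deg g\le p$, $g_0=0$ and $\|g\|\lesssim\tau$. Substituting $Y=\tau V$ in (3.9) and dividing by $2\pi_\ell\tau^\ell$ gives

$$[\lambda g^{*2}+(1+g^*)V^\ell]_{>p}=O(\tau^{\ell-1}).$$

The terms $g^*R^*$ cancel in the expansion

$$\lambda g^2+g(V^\ell+R^*)=\lambda g^{*2}+g^*V^\ell+O(1/|\lambda|).$$

Since $R^*+(1+g)R_0$ has degree at most $p$, it follows that $\|E\|\lesssim\tau^{\ell-1}=\beta^{1/2}$. Also $\beta\|\lambda g\|\lesssim\tau^{\ell-1}$ and $\beta|\lambda|\asymp\tau^{\ell-2}\le1$. Hence $\alpha=3/2$ is feasible.

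**Construction for odd overlap.** Let $q=2n-1$, so that $2\le n\le p$. Put $\tau=\beta^{1/(2n)}$ and $F=-(1+\tau X)R$. Then $|F_{2n}|\asymp\tau$ and $|F_{2n-1}|\asymp1$.

Appendix (vii) gives a polynomial $H=\sum_{j<n}\nu_jX^{n-j}$ with $|\nu_j|\asymp\tau^{-j}$ and $\deg(F_{2n}H^2-F)\le n\le p$. Take

$$g=\frac{\tau H}{\nu_{n-1}},\qquad\lambda=\frac{F_{2n}\nu_{n-1}^2}{\tau^2}.$$

Then $g=\tau X+O(\tau^2)$, $|\lambda|\asymp\tau^{1-2n}$ and $[\lambda g^2]_{>p}=[F]_{>p}$. Therefore

$$E=[(g-\tau X)R]_{>p}=O(\tau^2),\qquad\beta\|\lambda g\|\asymp\tau^2,\qquad\beta|\lambda|\asymp\tau.$$

Since $\tau^2=\beta^{1/n}$, the value $\alpha=1+1/n$ is feasible.

These constructions, with (3.4) and (3.7), prove the following result.

**Proposition (1):** *Let Assumptions (i)–(v) hold.*

(i) *For all $p$ and $q$, $\mathcal R_T\gtrsim B_T(\varphi(1))$.*

(ii) *If $q=0$, then $\mathcal R_T\gtrsim B_T(\eta_v)$.*

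(iii) *If $1\le q\le p$, then $\mathcal R_T\gtrsim B_T\big(\varphi(2)+\sqrt{\eta_v\min\{\eta_u,\eta_v\}}\big)$.*

(iv) *If $p<q\le2p$ and $\eta_u\ge\eta_v$, then $\mathcal R_T\gtrsim B_T(\varphi(3/2))$ under (3.8), and $\mathcal R_T\gtrsim B_T\big(\varphi(1+\tfrac2{q+1})\big)$ for odd $q$.*

## 4. ESTIMATOR FOR THE SLOPE

### Minimum Distance Estimator

Let $N=5mp+2J$. Let $M(\gamma)$ be the vector of Fourier coefficients of $f_x$, $f_{yx}$ and $f_y$ with $|h|\le N$, and let $\hat M$ be the vector of corresponding sample covariances.

Let $\mathcal G_0$ be the set defined by Assumptions (i)–(iv). Since $M(\mathcal G_0)$ is bounded, there is a finite subset of $\mathcal G_0$ whose image comes within $1/T$ of every point of $M(\mathcal G_0)$. Let $\hat\gamma$ minimise $\|\hat M-M(\cdot)\|$ over this subset, with ties broken in a fixed order, and let $\hat b$ be its slope. The estimator does not use $\chi$. By the triangle inequality and Appendix (i),

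$$\|M(\hat\gamma)-M(\gamma)\|\le\hat\delta:=2\|\hat M-M(\gamma)\|+1/T,\qquad\mathbb E\hat\delta\lesssim T^{-1/2}.\tag{4.1}$$

### Large Sample Properties

In view of (4.1), it suffices to compare two arbitrary points $\gamma,\tilde\gamma\in\mathcal G_0$ with $\|M(\gamma)-M(\tilde\gamma)\|\le\delta$, where $\delta>0$. Suppose that $\Delta=b-\tilde b\ne0$, and label the points so that $\beta:=|b|\ge|\tilde b|$. Write $N_1=N-2mp$.

**Step 1: weights and autoregressive coefficients.** The phase of the cross-spectrum determines a minimum phase filter up to scale. This idea is standard in identification theory (see Anderson and Deistler, 1984). We need a quantitative version that uses finitely many lags.

Put $U=C(z)\tilde A(z^m)$ and $\tilde U=\tilde C(z)A(z^m)$. Both have degree below $J+mp$ and no zero in the closed unit disc. Multiplying $f_{yx}-\tilde f_{yx}$ by $A(z^m)\tilde A(z^m)$ gives

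$$\langle bUf-\tilde b\tilde U\tilde f\rangle_h=O(\delta),\qquad|h|\le N_1.\tag{4.2}$$

Let $S=\operatorname{Im}(U\overline{\tilde U})$. The trigonometric polynomial $\overline{\tilde U}S$ has degree at most $2(J+mp)\le N_1$. Multiply the function in (4.2) by it, average over the circle, and take imaginary parts. This gives $b\langle fS^2\rangle_0=O(\delta\|S\|)$. Since $f\ge1/K$, we obtain $\|S\|\lesssim\delta/\beta$.

The function $U/\tilde U$ is analytic on the closed disc and has real Taylor coefficients. Its imaginary part on the circle is $S/|\tilde U|^2$. By Parseval's identity,

$$\|U/\tilde U-c_0/\tilde c_0\|_{L^2}=\sqrt2\,\|\operatorname{Im}(U/\tilde U)\|_{L^2}\lesssim\delta/\beta.$$

Hence $U/c_0-\tilde U/\tilde c_0=O(\delta/\beta)$. For $k<\min(m,J)$, the coefficient of $z^k$ in this difference is $c_k/c_0-\tilde c_k/\tilde c_0$. Assumption (iii) gives $\|c-\tilde c\|\lesssim\delta/\beta$, and so $\|U-\tilde U\|\lesssim\delta/\beta$. Finally,

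$$U-\tilde U=C(z)\,(\tilde A-A)(z^m)+(C-\tilde C)(z)\,A(z^m)$$

and $|C|\asymp1$. Therefore

$$\|c-\tilde c\|+\|U-\tilde U\|+\|\rho-\tilde\rho\|\lesssim\delta/\beta.\tag{4.3}$$

**Step 2: the latent spectrum.** By (4.2) and (4.3), $\langle U(bf-\tilde b\tilde f)\rangle_h=O(\delta)$ for $|h|\le N_1$. The function $bf-\tilde b\tilde f$ is even, so Appendix (vi) gives $\langle bf-\tilde b\tilde f\rangle_h=O(\delta)$ in the same range.

From the moments of $x$, $\langle\tilde f-f\rangle_h$ is $O(\delta+\eta_v)$ for $h=0$ and $O(\delta)$ for $0<|h|\le N$. The identity $\Delta\cdot f=(bf-\tilde b\tilde f)+\tilde b(\tilde f-f)$ now yields

$$|\Delta|\lesssim\delta+\beta\eta_v,\qquad\Delta\langle f\rangle_h=O(\delta)\quad(0<|h|\le N_1).\tag{4.4}$$

The second bound also holds with $\tilde f$ in place of $f$. Hence

$$\chi|\Delta|\lesssim\delta\quad\text{if either point satisfies Assumption (v).}\tag{4.5}$$

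By the first bound in (4.4), either $|\Delta|\lesssim\delta$ or $|\Delta|\lesssim\beta\eta_v$. In both cases, for $\alpha\in[1,2]$,

$$|\Delta|\lesssim\delta+\big(\eta_v^\alpha\cdot\beta^\alpha|\Delta|\big)^{1/(1+\alpha)}.\tag{4.6}$$

It remains to bound $\beta^\alpha|\Delta|$.

**Step 3: the spectrum of the outcome.** Put

$$s=b\Delta\langle f\rangle_0,\qquad\mu=\sigma_u^2-\tilde\sigma_u^2,\qquad\zeta=\sigma_\epsilon^2-\tilde\sigma_\epsilon^2.$$

Then $|s|\asymp\beta|\Delta|\lesssim\beta^2$. Since $b^2f-\tilde b^2\tilde f=b\Delta\cdot f+\tilde b(bf-\tilde b\tilde f)$, Step 2 gives

$$\langle b^2f-\tilde b^2\tilde f-s\rangle_h=O(\delta),\qquad|h|\le N_1.$$

Let $W=\sigma_\epsilon^2+b^2(|C|^2f)^\downarrow$. Using (4.3) and $m(3p+q)+J\le N_1$, we get

$$\langle W-\tilde W-\zeta-sR\rangle_h=O(\delta),\qquad|h|\le3p+q.$$

By (2.3),

$$P\tilde P(f_y-\tilde f_y)=\mu P\tilde P+W(\tilde P-P)+(W-\tilde W)P.$$

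Here $(W-\sigma_\epsilon^2)(\tilde P-P)=O(\beta^2\cdot\delta/\beta)=O(\delta)$. The left side has Fourier coefficients $O(\delta)$ for $|h|\le2p+q$, because $N\ge4p+q$. Comparing these coefficients gives the polynomial relation

$$\mu P\tilde P+\sigma_\epsilon^2(\tilde P-P)+\zeta P+sRP=O(\delta).\tag{4.7}$$

Dividing by $P$ on the circle and using (4.3) also gives

$$\mu P+sR+\zeta=O(\delta/\beta).\tag{4.8}$$

**Step 4: short and long overlap.** If $q\ge1$, the coefficient of $X^q$ in (4.8) gives $|s|\lesssim\eta_u+\delta/\beta$. Hence

$$\beta|\Delta|\lesssim\eta_u\quad\text{or}\quad\beta^2|\Delta|\lesssim\delta\qquad(q\ge1).\tag{4.9}$$

If $q>p$, (4.7) gives $s[RP]_{\ge q}+\mu[P\tilde P]_{\ge q}=O(\delta)$. The polynomial $RP$ has degree at least $q$, so $\|[RP]_{\ge q}\|\gtrsim1$ by compactness. The second term vanishes when $q>2p$. Thus

$$\beta|\Delta|\lesssim\delta+\eta_u\quad(q>p),\qquad\beta|\Delta|\lesssim\delta\quad(q>2p).\tag{4.10}$$

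**Step 5: intermediate overlap.** Let $p<q\le2p$ and $\kappa=\delta/|s|$. We show that

$$\beta\lesssim\kappa^2,\qquad\text{and}\qquad\beta\lesssim\kappa^p\ \text{ if }q=2p-1.\tag{4.11}$$

Since $\beta\le K$, we may assume that $\kappa$ is below a small constant. In particular, $\delta\lesssim\beta^2$.

The coefficient $P_0$ is the value of $P$ at $\omega=\pi/2$, so $P_0\asymp1$. Write $P=P_0Q$ with $Q=1+g$, and put $\lambda=\mu P_0/s$. Then $g_0=0$ and $\|g\|\lesssim1$.

The coefficient of $X^q$ in (4.8) gives $|s|\lesssim\delta/\beta$. The other nonconstant coefficients then give $\|\mu g\|\lesssim\delta/\beta$. Together, these say that $\beta(1+\|\lambda g\|)\lesssim\kappa$. Moreover,

$$[\mu P(\tilde P-P)]_{>p}=P_0[\mu g(\tilde P-P)]_{>p}=O(\delta^2/\beta^2)=O(\delta).$$

So (4.7) gives $sP_0E=[\mu P^2+sRP]_{>p}=O(\delta)$, with $E$ as in (3.5). Thus $(g,\lambda)$ solves the same system (3.6) that was used for the lower bounds.

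The next argument adapts the differentiation device familiar from Davenport's (1965) bound on the degree of $f^3-g^2$ and its later proofs. Put $\Phi=\lambda Q^2+QR$ and $w=2\lambda Q+R$, and let primes denote derivatives in $X$. Direct expansion gives

$$\Phi'=wQ'+QR',\qquad w^2-4\lambda\Phi=R^2,\qquad wQ-2\Phi=-QR.$$

Consequently,

$$w\Phi'-2w'\Phi=R\,(Q'R-QR').\tag{4.12}$$

Compare the parts of degree at least $2q-1$ on the two sides.

For any nonzero $Q$ of degree $k\le p$, the right side has leading term $(k-q)Q_kR_q^2X^{2q+k-1}$, which is nonzero because $k<q$. Since $1\le\|Q\|\lesssim1$, compactness shows that its part of degree at least $2q-1$ has norm $\gtrsim1$.

On the left side, write $w=2\lambda+w^*$ with $w^*=2\lambda g+R$, and $\Phi=E+[\Phi]_{\le p}$. All terms involving the constant $2\lambda$ or $[\Phi]_{\le p}$ have degree at most $p+q-1<2q-1$. Only $w^*E'-2(w^*)'E$ remains. Hence

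$$(1+\|\lambda g\|)\,\|E\|\gtrsim1.\tag{4.13}$$

Combined with (3.6), this gives $\beta\lesssim\kappa^2$.

Now let $q=2p-1$, so that $p\ge2$. The term $\lambda g^2$ does not contribute to $E_{q+j}$ for $j\ge2$. Reading these coefficients for $j=p,p-1,\dots,2$ in turn gives $g_p,\dots,g_2=O(\kappa)$. With $F=\lambda g^2$, it follows that

$$[F]_{>p}=-[(1+g_1X)R]_{>p}+O(\kappa).$$

In particular, $F_{2p},\dots,F_{p+1}$ are bounded, and

$$\tau:=F_{2p}=\lambda g_p^2=-g_1R_q+O(\kappa),\qquad F_{2p-1}=2\lambda g_pg_{p-1}=-R_q+O(|g_1|+\kappa).\tag{4.14}$$

If $\tau=0$, then $F_{2p-1}=0$ and $g_1=O(\kappa)$, which contradicts (4.14) for small $\kappa$. So $\tau\neq0$, and Appendix (vii) gives $g_{p-j}=\nu_jg_p$ with $|\nu_j|\lesssim|\tau|^{-j}$ for $j<p$.

Hence $|\tau|\lesssim|g_1|+\kappa\lesssim\kappa|\tau|^{1-p}$, so $\tau$ is small. By (4.14), $g_1$ is also small and $|F_{2p-1}|\asymp1$. Appendix (vii) now gives $|\nu_j|\asymp|\tau|^{-j}$. Therefore $|g_1|\asymp|g_2/\tau|\lesssim\kappa/|\tau|$, and (4.14) yields $\tau^2\lesssim\kappa$. Finally,

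$$\kappa\|\lambda g\|\gtrsim|\lambda g_1g_2|=|\tau\,\nu_{p-1}\nu_{p-2}|\asymp|\tau|^{4-2p}\gtrsim\kappa^{2-p}.$$

With (3.6), this gives $\beta\lesssim\kappa^p$ and completes the proof of (4.11).

Since $\kappa\asymp\delta/(\beta|\Delta|)$, (4.11) can be written as

$$\beta^{3/2}|\Delta|\lesssim\delta,\qquad\text{and}\qquad\beta^{1+1/p}|\Delta|\lesssim\delta\ \text{ if }q=2p-1.\tag{4.15}$$

Insert (4.9), (4.10) and (4.15) in (4.6). Apply the resulting bounds, together with (4.4) and (4.5), to the true parameter and $\hat\gamma$, with $\delta=\hat\delta$. Each bound is increasing and concave in $\delta$, so (4.1) and Jensen's inequality prove the next result.

**Proposition (2):** *Under Assumptions (i)–(v), $\sup_{\gamma\in\mathcal G}\mathbb E_\gamma|\hat b-b|\lesssim B_T(r)$ for each of the following values of $r$.*

(i) *$r=\eta_v$, for all $p$ and $q$.*

(ii) *$r=\varphi(2)+\sqrt{\eta_u\eta_v}$, if $q\ge1$.*

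(iii) *$r=\varphi(1)$, if $q>2p$, or if $q>p$ and $\eta_u\le T^{-1/2}$.*

(iv) *$r=\varphi(3/2)$ if $p<q\le2p$, and $r=\varphi(1+1/p)$ if $p<q=2p-1$.*

Combining Propositions (1) and (2) gives the main result.

**Proposition (3):** *Under Assumptions (i)–(v), in each of the cases below,*

$$\mathcal R_T\asymp T^{-1/2}+\min\{r_T,\ T^{-1/2}/\chi\},$$

*and $\hat b$ attains this order.*

(i) *If $q=0$, then $r_T=\eta_v$.*

(ii) *If $1\le q\le p$, then $r_T=\eta_v^{2/3}T^{-1/6}+\sqrt{\eta_v\min\{\eta_u,\eta_v\}}$.*

(iii) *If $q>2p$, or if $q>p$ and $\eta_u\le T^{-1/2}$, then $r_T=\eta_v^{1/2}T^{-1/4}$.*

(iv) *If $p<q\le2p$, $\eta_u\ge\eta_v$ and (3.8) holds, then $r_T=\eta_v^{3/5}T^{-1/5}$.*

(v) *If $p<q=2p-1$ and $\eta_u\ge\eta_v$, then $r_T=\eta_v^{(p+1)/(2p+1)}\,T^{-p/(4p+2)}$.*

For the other odd values of $q$ between $p$ and $2p$, the exact rate is not determined here. With both variances unknown and $\chi=0$, Propositions (1) and (2) give

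$$T^{-(q+1)/(4q+8)}\lesssim\mathcal R_T\lesssim T^{-1/5}.\tag{4.16}$$

The lower bound is enough to rule out the rate $T^{-1/4}$ in these cases.

## 5. ILLUSTRATIONS

This section evaluates the proved rates for $\chi=0$. No simulation is involved.

The simplest case with rate $T^{-1/5}$ is $p=1$, $q=2$. Put $\tau=T^{-1/10}$. The pair from Section 3 has $\rho_1$ of order $\tau$, and slopes of order $\tau^2$ that differ by a constant factor. This difference moves the second autocovariance of $y$ by order $\tau^4$. The movement is cancelled by shifting variance of order $\tau^2$ from $u$ to $\epsilon$ and changing $\rho_1$ by order $\tau^3$. What remains in all the covariances is $O(\tau^5)=O(T^{-1/2})$. Both slopes are far larger than the usual standard error $T^{-1/2}$, yet no test separates them consistently.

Table 2 shows the exponent of $1/T$ in $\mathcal R_T$ when both variances are unknown. The rate is not monotone in the number of lags. For $p=3$, it improves as $q$ goes from 4 to 5, worsens at $q=6$, and improves again at $q=7$.

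| | $q=2$ | $3$ | $4$ | $5$ | $6$ | $7$ | $8$ | $\ge9$ |
|---|---|---|---|---|---|---|---|---|
| $p=1$ | 1/5 | 1/4 | 1/4 | 1/4 | 1/4 | 1/4 | 1/4 | 1/4 |
| $p=2$ | 0 | 1/5 | 1/5 | 1/4 | 1/4 | 1/4 | 1/4 | 1/4 |
| $p=3$ | 0 | 0 | 1/5 | 3/14 | 1/5 | 1/4 | 1/4 | 1/4 |
| $p=4$ | 0 | 0 | 0 | 1/5 | 1/5 | 2/9 | 1/5 | 1/4 |

*Table 2: Minimax exponents with both variances unknown. The exponent is 0 for $q\le1$.*

Kaur et al. (2026) simulate $m=3$, $p=2$ and $J=3,6,\dots,24$. With both variances unknown, these lag lengths cover three regimes:

- For $J=3,6,9$, no estimator is consistent on all of $\mathcal G$.
- For $J=12,15$, the minimax rate is $T^{-1/5}$.
- For $J=18,21,24$, the minimax rate is $T^{-1/4}$.

Their simulated regressor has autocorrelation $0.8$, which is far from the hard cases. For such a regressor, (4.5) gives the rate $T^{-1/2}$ without knowledge of either variance.

## 6. CONCLUSIONS

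For the Gaussian ADL-MIDAS model with a possibly uncorrelated regressor, the assumption of known error variances can be relaxed only so far. Knowledge of the low frequency variance can be dropped without affecting the rate for the slope, if the high frequency variance is known. The uniform rate $T^{-1/2}$ is attainable if and only if the high frequency variance is known to within $O(T^{-1/2})$. When that variance is unknown, no estimator and no fixed number of lags gives a uniform rate better than $T^{-1/4}$. The lower bounds also apply to any larger model that contains the Gaussian one.

With both variances unknown, the overlap of the lag windows has two sharp thresholds. Uniform consistency begins at $q=p+1$, and the rate $T^{-1/4}$ begins at $q=2p+1$. Between them, the exponent depends on the arithmetic of $q$.

Some questions remain open. The bounds in (4.16) do not meet, although the only such case with $p\le6$ is $(p,q)=(5,7)$. For $p<q\le2p$, the tolerances $T^{-1/2}<\eta_u<\eta_v$ are not resolved. The estimator of Section 4 serves to show that the rates are attainable, and its computational cost has not been addressed.

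## Appendix

### Probability Bounds

**(i)** *Uniformly on $\mathcal G_0$, $\mathbb E\|\hat M-M(\gamma)\|\lesssim T^{-1/2}$.*

Each entry of $\hat M$ is the sample covariance of $\asymp T$ consecutive pairs from a bivariate stationary Gaussian sequence with bounded spectral density matrix. By Parseval's identity, the auto- and cross-covariances of this sequence have bounded sums of squares. Isserlis' formula and the Cauchy–Schwarz inequality then show that the average of the products, centred at the true means, has variance $O(1/T)$. The sample means also have variance $O(1/T)$, so centring at them changes the average by $O(1/T)$ in $L^1$.

**(ii)** *Let $\gamma,\tilde\gamma\in\mathcal G_0$ have zero means and the same $f_x$, and put $L=\sup|f_{yx}-\tilde f_{yx}|+\sup|f_y-\tilde f_y|$. The Kullback–Leibler divergence between the two laws of the data is $O(TL^2)$.*

Revealing the whole sequence $x$ can only increase the divergence, and $x$ has the same law in both models. Given $x$, the vector $(y_1,\dots,y_T)$ is normal. The conditional mean of $y_{t+1}$ is $\sum_h\langle f_{yx}/f_x\rangle_h\,x_{mt-h}$. The conditional covariance matrix is Toeplitz with symbol

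$$\psi=f_y-(|f_{yx}|^2/f_x)^\downarrow.$$

Since $\epsilon$ is independent of the other sequences, $\sigma_\epsilon^2/P\le\psi\le f_y$. All eigenvalues are therefore $\asymp1$.

For two normal laws with such eigenvalues, the divergence is at most a constant times the squared Euclidean distance between the means plus the squared Frobenius distance between the covariance matrices. The former has expectation $T\langle|f_{yx}-\tilde f_{yx}|^2/f_x\rangle_0\lesssim TL^2$. The latter is at most $T\sup|\psi-\tilde\psi|^2\lesssim TL^2$.

**(iii)** *If two laws from $\mathcal G$ have divergence $\mathrm{KL}$, then $\mathcal R_T\ge\frac14|b-\tilde b|\,e^{-\mathrm{KL}}$.*

By the triangle inequality, the two risks of any estimator sum to at least $|b-\tilde b|\int\min(d\mathbb P,d\tilde{\mathbb P})$. The integral is at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6).

### Polynomials

**(iv)** *$C$ has no zero in $|z|\le1$.*

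This is the Eneström–Kakeya theorem. With $c_J=0$, we have $(1-z)C(z)=c_0-\sum_{k=1}^J(c_{k-1}-c_k)z^k$. The differences are positive and sum to $c_0$. So the right side vanishes in the closed disc only at $z=1$, and $C(1)=1$.

**(v)** *The map $(\rho,\sigma_\epsilon^2)\mapsto P/\sigma_\epsilon^2$ has a Lipschitz local inverse, defined near $1$ among polynomials in $X$ of degree at most $p$ and sending $1$ to $(0,1)$.*

Its partial derivatives at $(0,1)$ are $-2\cos j\omega$, for $1\le j\le p$, and $-1$. These form a basis of that space, so the inverse function theorem applies.

**(vi)** *Let $U$ range over a compact set of real polynomials of degree at most $n$ with no zero in $|z|\le1$. For real even $F$,*

$$\max_{|h|\le n}|\langle F\rangle_h|\lesssim\max_{0\le h\le n}|\langle UF\rangle_h|.$$

The numbers $\langle UF\rangle_h$, $0\le h\le n$, are linear in $\langle F\rangle_0,\dots,\langle F\rangle_n$, as in the Yule–Walker equations. By compactness, it suffices to show that this linear map is injective.

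Suppose that these numbers vanish. Redefine $\langle F\rangle_h=\langle F\rangle_{-h}$ for $h>n$ by the recursion $\langle UF\rangle_h=0$. The coefficients decay geometrically, because $U$ has no zero in the closed disc. Now $UF$ contains only negative powers of $z$, and hence so does $|U|^2F$. The latter function is even, so it is zero. Thus $F=0$.

**(vii)** *Let $F$ be a real polynomial of degree $2n$, $n\ge2$, with $F_{2n},\dots,F_{n+1}$ bounded. Define $\nu_0=1,\nu_1,\dots$ by the formal series*

$$\sum_{j\ge0}\nu_jY^j=\Big(1+F_{2n}^{-1}\sum_{i=1}^{2n}F_{2n-i}Y^i\Big)^{1/2}.$$

*Then the following statements hold, with $0\le j<n$.*

- *$|\nu_j|\lesssim|F_{2n}|^{-j}$. If $|F_{2n-1}|\gtrsim1$ and $|F_{2n}|$ is small enough, then $|\nu_j|\asymp|F_{2n}|^{-j}$.*
- *$F-F_{2n}\big(\sum_{j<n}\nu_jX^{n-j}\big)^2$ has degree at most $n$.*
- *If $F=\lambda g^2$, then $g_{n-j}=\nu_jg_n$.*

For $1\le j<n$, the binomial expansion gives

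$$\nu_j=\binom{1/2}{j}\Big(\frac{F_{2n-1}}{F_{2n}}\Big)^j+O(|F_{2n}|^{1-j}),$$

which proves the first statement. The second follows by squaring the series modulo $Y^n$ and putting $Y=1/X$. For the third, $\sum_j(g_{n-j}/g_n)Y^j$ is a square root of the same series with constant term one, and such a root is unique.
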